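# Limits of Controller Matching: Sharp Exponents for Random Single-Input Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller matching tunes Model Predictive Control (MPC) by finding a stage cost whose linear quadratic regulator (LQR) is a prescribed gain. Zanon and Bemporad proved that a positive-definite cost exists for every stabilizing gain if a state-input cross term is allowed, and proposed to minimize its condition number. We determine how far this result can be improved for controllable single-input discrete-time plants of order $n$, when the gain is drawn uniformly from all stabilizing gains. For every such plant, the cross term can be dropped with probability at most $n^{-2+o(1)}$. With probability tending to one, every matching cost has condition number at least $n^{9/2-o(1)}$, and at least $n^{3/2-o(1)}$ after the best change of state coordinates and input units. One explicit plant attains all three exponents. The same limits apply to single-output observers.

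## I. Introduction

When MPC replaces a working linear controller in order to enforce constraints, it should reproduce that controller as long as no constraint is active. Finding a suitable cost is called controller matching [1]–[3]. With the Riccati solution as terminal cost, this is an inverse LQR problem.

Kalman [4] showed that a cost without cross term only yields gains that satisfy a return-difference inequality; see [5], [6] for discrete time. Kreindler and Jameson [7] observed that a cross term removes this restriction. The method of [2] has no cross term and matches some gains only approximately. Zanon and Bemporad [1] proved that every stabilizing gain is matched exactly by a positive-definite cost with cross term. They select this cost by semidefinite programming (SDP), and report small condition numbers in low-order examples.

Two quantitative questions remain. For how many gains is the cross term needed, and how well conditioned can the cost be when the order grows? We know of no earlier answer to either.

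In this paper we answer both for controllable single-input plants. Their stabilizing gains form a bounded set, and fractions of its volume do not depend on the state coordinates. For a uniformly drawn gain and large order $n$, we prove the following bounds.

| Quantity | Every plant | Plant of Example 1 |
|---|---|---|
| Probability of a match without cross term | $\le Cn^{-2}\log^7 n$ | $\ge cn^{-2}\log^{-2}n$ |
| Least condition number | $\ge n^{9/2-\varepsilon}$ | $\le n^{9/2}\log^4 n$ |
| Least condition number in the best coordinates | $\ge n^{3/2}\log^{-9}n$ | $\le n^{3/2}\log^3 n$ |

The last two rows hold with probability tending to one, for any fixed $\varepsilon>0$.

The closed-loop polynomial of such a gain has independent reflection coefficients [8], [9]. Similar polynomials arise in random matrix theory [10], [11], where the maximum modulus is known for circular ensembles [12], [13]. The minimum modulus has been studied for polynomials with independent coefficients [14]. These results do not suffice here, for two reasons. We must compare the closed-loop polynomial with an arbitrary polynomial of the same degree, fixed by the plant. Moreover, the first row concerns a rare event, so a typical order of magnitude is not enough. We borrow the decomposition into nodes and weights from [10], the multiscale second moment method from [12], [15], and the summation of oscillating phases from [16].

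Section II states the problem. Section III gives criteria for a single gain, and Section IV studies random gains. The main theorems are proved in Section V and applied to MPC and observers in Section VI. Section VII concludes.

## II. Problem Formulation

Consider the controllable system
$$x_+=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,$$
a stabilizing feedback $u=-\hat Kx$, and the stage cost
$$\ell(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^\top H\begin{bmatrix}x\\u\end{bmatrix},\qquad H=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}\succ0 .$$
We say that $H$ *matches* $\hat K$ if its infinite-horizon LQR gain is $\hat K$.

Let $\kappa_\star$ be the infimum of the condition number $\operatorname{cond}(H)$ over all matching $H$. It bounds from below the optimal value of each SDP in [1]. Let $\bar\kappa$ be the infimum of $\operatorname{cond}(T^\top HT)$ over all matching $H$ and all invertible $T=\operatorname{blkdiag}(T_x,t_u)$. Thus $\bar\kappa$ allows the state coordinates and the input unit to be chosen after seeing $\hat K$.

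Define
$$a(z)=\det(zI-A),\qquad \chi(z)=\det(zI-A+B\hat K),$$
$$\xi(z)=\operatorname{adj}(zI-A)B,\qquad v(z)=\begin{bmatrix}\xi(z)\\a(z)\end{bmatrix}.$$
By controllability, the entries of $\xi$ form a basis of the real polynomials of degree less than $n$. Those of $v$ then form a basis for degree at most $n$. Since $\chi=a+\hat K\xi$, the stabilizing gains correspond affinely to the set $\mathcal S_n$ of real monic polynomials of degree $n$ with all roots in the open unit disc.

**Problem 1.** Let $\hat K$ be uniformly distributed on the stabilizing gains, so that $\chi$ is uniform on $\mathcal S_n$. Estimate $\kappa_\star$, $\bar\kappa$, and the probability $\pi_0$ that some $H$ with $S=0$ matches $\hat K$.

**Example 1 (Ring plant).** Let $x_{i,+}=x_{i+1}$ for $i<n$, and $x_{n,+}=-x_1+u$. Then $a=z^n+1$ and $v=(1,z,\dots,z^{n-1},z^n+1)^\top$.

We write $\|f\|$ for the supremum of $|f|$ on the unit circle $\mathbb T$, and $\langle f\rangle$ for the mean of $f$ on $\mathbb T$. The Mahler measure of a polynomial is $\mu(p)=\exp\langle\log|p|\rangle$. By Jensen's formula,
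$$\mu(\chi)=1,\qquad \|a/\chi\|\ge\mu(a)\ge\max\{1,|a(0)|\}.$$
The constants $c,C>0$ may change from line to line, but never depend on $n$ or on the plant. Asymptotic bounds are for sufficiently large $n$. *With high probability* (w.h.p.) means with probability tending to one, uniformly over the plant.

## III. Matching a Given Gain

Lemma 2 and Lemma 3(i) are classical [5], [6]. We include their short proofs.

**Lemma 2.** A matrix $H\succ0$ matches $\hat K$ if and only if $v^*Hv=\Gamma|\chi|^2$ on $\mathbb T$ for some $\Gamma>0$.

*Proof.* Let $(P,K)$ be the stabilizing Riccati solution for $H$, and let $\Gamma=R+B^\top PB$. The Riccati equation reads
$$\ell(x,u)=\Gamma(u+Kx)^2+x^\top Px-x_+^\top Px_+ .\tag{1}$$
Evaluate its Hermitian extension at $(x,u)=v(z)$, where $x_+=zx$. On $\mathbb T$ this gives $v^*Hv=\Gamma|\det(zI-A+BK)|^2$. Two elements of $\mathcal S_n$ with proportional moduli on $\mathbb T$ are equal, by uniqueness of spectral factorization. Both directions follow. ∎

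**Lemma 3.** Let $M=\|a/\chi\|$ be the sensitivity peak.

(i) If $a(0)\ne0$, a match with $S=0$ exists if and only if $0<\chi(0)/a(0)<M^{-2}$. If $a(0)=0$, such a match requires $\chi(0)=0$.

(ii) Let $p\in\mathcal S_n$ be the closed-loop polynomial of the LQR with $H=I$. Then $\kappa_\star\ge\|p/\chi\|^2\|\chi/p\|^2$.

(iii) With $\tau=M|\chi(0)|$, we have $\tau^2\le\bar\kappa\le20+64\tau^2$.

*Proof.* We scale $H$ so that $\Gamma=1$.

(i) For $S=0$, Lemma 2 reads $|\chi|^2=\xi^*Q\xi+R|a|^2$. The coefficient of $z^n$ gives $\chi(0)=Ra(0)$, and $Q\succ0$ gives $R<M^{-2}$.

Conversely, take $R=\chi(0)/a(0)$. For small $\epsilon>0$, the trigonometric polynomial $|\chi|^2-R|a|^2-\epsilon|\xi|^2$ is positive and has degree less than $n$. By the Fejér–Riesz theorem it equals $|g^\top\xi|^2$ for a real vector $g$. Take $Q=\epsilon I+gg^\top$.

(ii) By Lemma 2, $|v|^2$ is proportional to $|p|^2$. Moreover, $|\chi|^2/|v|^2$ lies between the extreme eigenvalues of $H$.

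(iii) Let $R_0=R-SQ^{-1}S^\top$. The ratio $R/R_0$ is invariant under $T$ and is at most $\operatorname{cond}(H)$. If $T$ normalizes $Q=I$ and $R=1$, the condition number is $(1+|S|)/(1-|S|)\le4R/R_0$. It therefore suffices to bound $R/R_0$.

Since $|\chi|^2=v^*Hv\ge R_0|a|^2$, we have $R_0\le M^{-2}$. Write $H=\sum_i g_ig_i^\top$ and $p_i=g_i^\top v$, and let $l_i$ be the coefficient of $z^n$ in $p_i$. Then
$$\sum_i l_i^2=R,\qquad \sum_i|p_i|^2=|\chi|^2\ \text{ on }\mathbb T,\qquad \sum_i l_ip_i(0)=\chi(0).$$
The vector with entries $p_i(z)/(z^n\chi(1/z))$ is analytic on the closed disc and has norm one on $\mathbb T$. Hence $\sum_ip_i(0)^2\le1$, and Cauchy–Schwarz gives $R\ge\chi(0)^2$. Thus $R/R_0\ge\tau^2$.

For the upper bound, put $t=1/(2M^2)$. For small $\epsilon>0$, factor
$$|\chi|^2-t|a|^2-\epsilon|\xi|^2=|g^\top v|^2\ge|\chi|^2/4,$$
where $g^\top v$ has no roots in the disc. Jensen's formula gives $|g^\top v(0)|\ge1/2$. Comparing coefficients of $z^n$, the last entry $l$ of $g$ satisfies $|l|\le2|\chi(0)-ta(0)|$. The matrix $H=\operatorname{blkdiag}(\epsilon I,t)+gg^\top$ matches $\hat K$, with $R_0\ge t$ and $R=t+l^2$. Therefore
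$$R/R_0\le1+8\chi(0)^2/t+8ta(0)^2\le5+16\tau^2.\qquad∎$$

## IV. Random Stabilizing Gains

### Reflection coefficients

Write $\chi_k^\#(z)=z^k\chi_k(1/z)$. The Schur–Cohn recursion
$$\chi_0=1,\qquad\chi_k=z\chi_{k-1}+\alpha_k\chi_{k-1}^\#$$
maps $\mathcal S_{k-1}\times(-1,1)$ bijectively onto $\mathcal S_k$, with $\chi_k(0)=\alpha_k$. Its Jacobian is $(1+\alpha_k)^{\lfloor k/2\rfloor}(1-\alpha_k)^{\lfloor(k-1)/2\rfloor}$. So for uniform $\chi=\chi_n$, the $\alpha_k$ are independent with densities proportional to these factors, and each $\chi_k$ is uniform on $\mathcal S_k$ [8], [9].

Beta integrals give the following facts.

- The density of $\alpha_k$ is at most $C\sqrt k$, and at least $c\sqrt k$ on $[0,\frac12k^{-1/2}]$. The volumes $V_k$ of $\mathcal S_k$ satisfy $V_{k-1}/V_k\le C\sqrt k$.
- For even $k$, $\mathbb E\alpha_k=\mathbb E\alpha_k^2=1/(k+1)$. For odd $k$, $\mathbb E\alpha_k=0$ and $\mathbb E\alpha_k^2=1/(k+2)$.
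- $\mathbb E\alpha_k^3=O(k^{-2})$. For fixed $L$ and large $k$, $\mathbb E[\alpha_k^{2r}(1-|\alpha_k|)^{-L}]=O(k^{-r})$ for $r=1,2$.

Let $\mathbb E_k$ and $\mathbb P_k$ denote conditioning on $\alpha_1,\dots,\alpha_k$. On $\mathbb T$, the function $b_j=z\chi_j/\chi_j^\#$ has modulus one, and
$$\frac{|\chi_{j+1}|}{|\chi_j|}=|1+\alpha_{j+1}b_j|,\qquad b_{j+1}=zb_j\,\frac{1+\alpha_{j+1}\bar b_j}{1+\alpha_{j+1}b_j}.\tag{2}$$
Put $\rho_{k,m}(\theta)=|\chi_m/\chi_k|(e^{i\theta})$. All moduli are even in $\theta$, so we work on $[0,\pi]$. For every $\theta$ and $k\le m$,
$$\mathbb E_k\rho_{k,m}^2\le Cm^2,\qquad \mathbb E_k\rho_{k,m}^{-1}\le m^{C_1},\tag{3}$$
the second bound holding for large $k$. Indeed, the first expectation is at most $\prod_{j\le m}(1+2\mathbb E\alpha_j+\mathbb E\alpha_j^2)$. In the second, each step contributes a factor $1+O(1/j)$.

**Lemma 4.** Fix real $s_1,s_2$ and put $\sigma=(s_1^2+s_2^2)/4$. There is $C_0$ such that, if $\theta_1,\theta_2\in[d,\pi-d]$, $|\theta_1-\theta_2|\ge d$ and $m\ge k\ge C_0/d$, then
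$$\mathbb E_k\big[\rho_{k,m}(\theta_1)^{s_1}\rho_{k,m}(\theta_2)^{s_2}\big]=(m/k)^\sigma\big(1+O(1/(kd))\big),$$
with the last factor in $[1/2,2]$. For $s_2=0$, no condition on $\theta_2$ is needed.

*Proof.* Let $z_l=e^{i\theta_l}$ and $\beta_l=b_j(z_l)$ for $l=1,2$. Write $\alpha=\alpha_{j+1}$ and $w=s_1\beta_1+s_2\beta_2$. By (2), the step from $j$ to $j+1$ multiplies the product by $F=|1+\alpha\beta_1|^{s_1}|1+\alpha\beta_2|^{s_2}$. Its Taylor expansion begins
$$F=1+\alpha\operatorname{Re}w+\frac{\alpha^2}2\Big[(\operatorname{Re}w)^2-\operatorname{Re}(s_1\beta_1^2+s_2\beta_2^2)\Big]+\cdots,$$
and its derivatives are bounded by constants times powers of $(1-|\alpha|)^{-1}$. Expand to third order, and use $(\operatorname{Re}w)^2=(|w|^2+\operatorname{Re}w^2)/2$ and the moments above. This gives
$$\mathbb E_jF=1+\frac\sigma j+\frac1j\operatorname{Re}\sum_\nu\gamma_\nu\omega_{\nu,j}+O(j^{-2}).$$
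Here the $\gamma_\nu$ are constants, and $\omega_{\nu,j}$ runs over
$$\beta_l,\qquad(-1)^j\beta_l,\qquad\beta_l^2,\qquad\beta_1\beta_2,\qquad\beta_1\bar\beta_2 .$$
If $s_2=0$, no term involves $\beta_2$.

By (2), $\omega_{\nu,j+1}=\lambda_\nu\omega_{\nu,j}G_\nu$, where $\lambda_\nu$ is respectively $z_l$, $-z_l$, $z_l^2$, $z_1z_2$ or $z_1\bar z_2$. The assumptions give $|1-\lambda_\nu|\ge cd$. The factor $G_\nu$ equals one at $\alpha=0$, and its derivatives are bounded like those of $F$. Hence $\mathbb E_j[FG_\nu]=1+O(1/j)$.

Define
$$h_j=1+\frac1j\operatorname{Re}\sum_\nu\frac{\gamma_\nu\omega_{\nu,j}}{1-\lambda_\nu}=1+O\Big(\frac1{jd}\Big).$$
Since $1+\lambda/(1-\lambda)=1/(1-\lambda)$, we obtain
$$\mathbb E_j[Fh_{j+1}]=h_j+\frac\sigma j+O\Big(\frac1{j^2d}\Big)=h_j\Big(1+\frac\sigma j+O\Big(\frac1{j^2d}\Big)\Big).$$
All error bounds are deterministic, and all factors are positive if $C_0$ is large. Iterating from $k$ to $m$ proves the claim. ∎

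Call a measurable set $U\subset(0,\pi)$ of length $|U|$ *interior* if its distance from $\{0,\pi\}$ is at least $|U|/4$. Every measurable set contains an interior set of at least half its length.

**Lemma 5.** Fix $s$ with $|s|\le2$. Let $2\le k\le m$ and $r=m/k$, and let $U$ be an interior set of positive length determined by $\alpha_1,\dots,\alpha_k$. Then
$$\mathbb P_k\Big(\int_U\rho_{k,m}^s\,d\theta<\tfrac14|U|r^{s^2/4}\Big)\le C\,\frac{\log k+\Lambda}{k|U|},$$
where $\Lambda=r^2$ in general and $\Lambda=1$ for $s=-1$.

*Proof.* Let $C_0$ serve in Lemma 4 for the pairs $(s,s)$, $(s,0)$ and $(2s,0)$. Put $\delta=|U|/4$. We may assume $k\delta\ge C_0$, as the claim is otherwise trivial. The variable $X=\rho_{k,m}^sr^{-s^2/4}$ has conditional mean at least $1/2$ on $U$.

Take two points of $U$ at distance $t$. If $t\ge C_0/k$, Lemma 4 with $d=\min\{t,\delta\}$ bounds the covariance of their values of $X$ by $C/(kt)+C/(k\delta)$.

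If $t<C_0/k$, put $l=\min\{m,\lceil C_0/t\rceil\}$. From $l$ to $m$, use Lemma 4 with $d=t$. From $k$ to $l$, use Cauchy–Schwarz and Lemma 4 with exponent $2s$ and $d=\delta$. This gives $\mathbb E_k[X(\theta_1)X(\theta_2)]\le4(l/k)^{s^2/2}$. The integral of this bound over $0<t<C_0/k$ is at most $C\Lambda/k$.

Hence the conditional variance of $\int_UX$ is at most $C|U|(\log k+\Lambda)/k$. Chebyshev's inequality concludes the proof. ∎

### Nodes and weights

The next lemma turns a bound on the mean of $|p/\chi|$ into a bound on its peak that is larger by almost a factor $n$.

**Lemma 6.** Let $p\neq0$ be a real polynomial of degree at most $n$.

(i) If $p$ is monic of degree $n$, then $\mathbb P(\|p/\chi\|\le t)\le(1-1/t)^{(n-1)/2}$ for $n\ge2$ and $t\ge1$.

(ii) With probability at least $1-n^{-3}$, we have $\|p/\chi\|\ge c\,n\,\langle|p/\chi|\rangle/\log^2n$.

*Proof.* Let $D=z\chi+\chi^\#=\chi^\#(1+b_n)$. Since $b_n$ is a Blaschke product of degree $n+1$, the monic polynomial $D$ has $n+1$ simple roots $\zeta_j$, all on $\mathbb T$. Partial fractions give
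$$\chi=D\sum_j\frac{w_j}{z-\zeta_j},\qquad w_j=\frac{\chi(\zeta_j)}{D'(\zeta_j)}=\frac1{|b_n'(\zeta_j)|}>0,\qquad\sum_jw_j=1,\tag{4}$$
and conjugate roots have equal weights.

Conversely, take any positive weights with sum one that agree on conjugate roots. Then (4) defines a real monic $\chi$. It has no root with $|z|\ge1$, because there $\operatorname{Re}\frac z{z-\zeta_j}\ge\frac12$ for $z\ne\zeta_j$, while $\chi(\zeta_j)\ne0$. The identity $z^{n+1}D(1/z)=D$ and the symmetry of the weights give $\chi^\#=-D\sum_jw_j\zeta_j/(z-\zeta_j)$. Hence $z\chi+\chi^\#=D$.

The map $\chi\mapsto D$ is affine. So, given $D$, the weights are uniform on a simplex of dimension at least $(n-1)/2$.

Put $y_j=|p(\zeta_j)/D'(\zeta_j)|$ and $Y=\sum_jy_j$. Since $|p/\chi|(\zeta_j)=y_j/w_j$, the event $\|p/\chi\|\le tY$ forces $w_j\ge y_j/(tY)$ for all $j$. These inequalities define a copy of the simplex scaled by $1-1/t$. Therefore
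$$\mathbb P(\|p/\chi\|\le tY\mid D)\le(1-1/t)^{(n-1)/2}.\tag{5}$$

Lagrange interpolation gives $p/D=\sum_jp(\zeta_j)/[D'(\zeta_j)(z-\zeta_j)]$. For monic $p$ of degree $n$, letting $z\to\infty$ yields $Y\ge1$. This proves (i).

Since $|D|\le2|\chi|$ on $\mathbb T$, the same formula gives $|p/\chi|\le2\sum_jy_j/|z-\zeta_j|$. Use this bound at distance more than $n^{-2}$ from all nodes, and use $\|p/\chi\|$ elsewhere. We get
$$\langle|p/\chi|\rangle\le CY\log n+C\|p/\chi\|/n.$$
Now (ii) follows from (5) with $t=(n-1)/(6\log n)$. ∎

### Comparison with an arbitrary polynomial

**Proposition 7.** Uniformly over real polynomials $p$ of degree at most $n$ with $\mu(p)=1$:

(i) $\mathbb E\|p/\chi\|^{-2}\le Cn^{-5/2}\log^7n$;

(ii) for each fixed $\varepsilon>0$, w.h.p. $\|\chi/p\|\ge n^{1-\varepsilon}$.

*Proof.* Both parts use the following observation. Let $L$ be fixed, and let $\varphi\ge0$ be even, with $\langle\log\varphi\rangle=0$ and $\varphi\le n^L$. Then $W=\{\theta\in(0,\pi):\varphi\ge1/2\}$ satisfies $|W|L\log n\ge(\pi-|W|)\log2$. Hence
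$$\varphi\ge1/2\ \text{ on an interior set of length at least }c/\log n.\tag{6}$$

(i) Let $\mathcal G$ be the event in Lemma 6(ii). Fix $2\le k\le n$, condition on $\chi_k$, and put $\varphi=|p/\chi_k|$.

If $\varphi>n^4$ at some point, apply (3) there. Except with probability $Cn^{-2}$, we have $\rho_{k,n}\le n^2$ at that point, so $\|p/\chi\|\ge n^2$.

Otherwise, apply Lemma 5 with $s=-1$ to the set in (6). Except with probability $C\log^2n/k$, we get $\langle|p/\chi|\rangle\ge c(n/k)^{1/4}/\log n$. On $\mathcal G$, this implies $\|p/\chi\|\ge c_1n^{5/4}k^{-1/4}/\log^3n$ for a constant $c_1>0$.

Define $Z=c_1n^{5/4}/(\|p/\chi\|\log^3n)$ on $\mathcal G$, and $Z=0$ elsewhere. The two cases show that
$$\mathbb P(Z^4>k)\le C\log^2n/k\qquad\text{for }2\le k\le n.$$
Moreover, $\langle|p/\chi|\rangle\ge1$ by Jensen's inequality, so $Z\le n^{1/4}$. Thus
$$\mathbb EZ^2\le\log n+\int_{\log n}^\infty\frac{C\log^2n}{t^2}\,dt\le C\log n.$$
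Since $\|p/\chi\|\ge1$, the complement of $\mathcal G$ contributes at most $n^{-3}$ to the expectation in (i).

(ii) Fix $\eta\in(0,1/4)$ and an integer $J>4$. Put $s=2-4\eta$, $q=n^{1/J}$ and $k_j=\lceil q^j\rceil$, so that $k_J=n$. Condition on $\chi_{k_4}$, and put $\varphi=|\chi_{k_4}/p|$.

If $\varphi>n^{C_1+2}$ at some point, then (3) gives $\|\chi/p\|\ge n$, except with probability $1/n$. Otherwise, (6) gives an interior set $U_4$ on which $\varphi\ge1/2$, with $k_4|U_4|\ge q^3$.

Suppose that an interior set $U_j$, determined by $\chi_{k_j}$, satisfies $k_j|U_j|\ge q^3$. Put $r=k_{j+1}/k_j\in[q/2,2q]$ and $\rho=\rho_{k_j,k_{j+1}}$. Lemma 5, and Lemma 4 with Markov's inequality, show that w.h.p.
$$\int_{U_j}\rho^s\ge\tfrac14|U_j|r^{s^2/4},\qquad\int_{U_j}\rho^{s\pm2\eta}\le|U_j|r^{(s\pm2\eta)^2/4+\eta^2/2}.$$
By the last two bounds, the sets where $\rho\ge r^{s/2+\eta}$ and $\rho\le r^{s/2-\eta}$ each contribute at most $|U_j|r^{s^2/4-\eta^2/2}$ to the first integral. The rest of $U_j$ therefore has length at least
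$$\tfrac18|U_j|\,r^{s^2/4-s(s/2+\eta)}=\tfrac18|U_j|\,r^{-1+2\eta}.$$
Take an interior subset $U_{j+1}$ of at least half this length. Then $k_{j+1}|U_{j+1}|\ge q^3$, and $\rho\ge r^{s/2-\eta}=r^{1-3\eta}$ on $U_{j+1}$.

After $J-4$ steps, w.h.p. $|\chi/p|\ge\frac12(n/k_4)^{1-3\eta}$ on the nonempty set $U_J$. Taking $\eta$ small and $J$ large proves (ii). ∎

The ring plant requires bounds in the opposite direction.

**Lemma 8.** We have $\mathbb E\langle|\chi|^2\rangle\le Cn\log n$. For $t>0$,
$$\mathbb P\big(\|1/\chi\|>t\,n^{5/4}\log n\big)\le C/t+C/n.$$

*Proof.* Let $\theta$ have distance $d>0$ from $\{0,\pi\}$, and put $k=\min\{n,\lceil C_0/d\rceil\}$. By (3) and Lemma 4, $\mathbb E|\chi(e^{i\theta})|^s\le Ck^s(n/k)^{s^2/4}$ for $s=1,2$. Integrating in $\theta$ gives the first claim, and also
$$\mathbb E\langle|\chi_n|\rangle\le Cn^{1/4}.\tag{7}$$

We now sum over the roots $\zeta$ of $\chi$, which are almost surely simple. Multiplication of monic polynomials has the resultant as its Jacobian. So for every $f(\zeta,\chi)\ge0$,
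$$\mathbb E\sum_{\zeta\text{ real}}f=\frac{V_{n-1}}{V_n}\int_{-1}^1\mathbb E\big[|\chi_{n-1}(\zeta)|\,f\big]\,d\zeta,$$
$$\mathbb E\sum_{\operatorname{Im}\zeta>0}f=\frac{V_{n-2}}{V_n}\int_{|\zeta|<1,\ \operatorname{Im}\zeta>0}4\operatorname{Im}\zeta\;\mathbb E\big[|\chi_{n-2}(\zeta)|^2f\big]\,d^2\zeta .$$
On the right, $f$ is evaluated at $\chi=(z-\zeta)\chi_{n-1}$ and at $\chi=(z-\zeta)(z-\bar\zeta)\chi_{n-2}$, respectively. The volume ratios are at most $C\sqrt n$ and $Cn$.

By (3) and the maximum principle, $\mathbb E|\chi_k(\zeta)|^2\le Ck^2$ in the disc. Hence the expected number of roots with $|\zeta|>1-n^{-4}$ is at most $C/n$.

Next take $f=1/[(1-|\zeta|)|\chi'(\zeta)|]$ for $|\zeta|\le1-n^{-4}$, and $f=0$ elsewhere. In the two formulas, $|\chi'(\zeta)|$ equals $|\chi_{n-1}(\zeta)|$ and $2\operatorname{Im}\zeta\,|\chi_{n-2}(\zeta)|$, respectively. The real roots thus contribute at most $C\sqrt n\log n$. Circular means of $|\chi_{n-2}|$ increase with the radius, so by (7) the other roots contribute at most $Cn^{5/4}\log n$.

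If no root has $|\zeta|>1-n^{-4}$, partial fractions give $\|1/\chi\|\le\sum_\zeta f$. Markov's inequality concludes the proof. ∎

## V. Limits of the Inverse LQR Problem

We can now solve Problem 1, starting with the cross term.

**Theorem 9.** For every controllable single-input plant of sufficiently large order $n$,
$$\pi_0\le Cn^{-2}\log^7n.$$
For the ring plant, $\pi_0\ge cn^{-2}\log^{-2}n$.

*Proof.* If $a(0)=0$, then $\pi_0=0$ by Lemma 3(i). Otherwise, a match with $S=0$ requires $|\alpha_n|<|a(0)|M^{-2}$.

The variable $M'=\|a/\chi_{n-1}\|$ is independent of $\alpha_n$. By (2), $M\ge M'/2$ always, and $M\le2M'$ if $|\alpha_n|\le1/2$. The latter event has probability at least $1/2$. The bound on the density of $\alpha_n$ therefore gives
$$\pi_0\le C\sqrt n\,|a(0)|\,\mathbb E[M'^{-2}]\le C\sqrt n\,|a(0)|\,\mathbb E[M^{-2}].$$
Proposition 7(i) with $p=a/\mu(a)$ yields
$$\pi_0\le C\,\frac{|a(0)|}{\mu(a)^2}\,n^{-2}\log^7n,$$
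and $|a(0)|\le\mu(a)^2$.

For the ring plant, $a(0)=1$ and $\|a\|=2$. By Lemma 8, $M'\le Cn^{5/4}\log n$ with probability at least $1/2$. On this event, Lemma 3(i) gives a match with $S=0$ whenever $0<\alpha_n<cn^{-5/2}\log^{-2}n$. By independence and the lower bound on the density of $\alpha_n$, we obtain $\pi_0\ge cn^{-2}\log^{-2}n$. ∎

**Theorem 10.** Let the plant be controllable, single-input and of order $n$, and let $\hat K$ be uniform on its stabilizing gains.

(i) For each fixed $\varepsilon>0$, w.h.p. $\kappa_\star\ge n^{9/2-\varepsilon}$. For the ring plant, w.h.p. $\kappa_\star\le n^{9/2}\log^4n$.

(ii) W.h.p. $\bar\kappa\ge n^{3/2}\log^{-9}n$. For the ring plant, w.h.p. $\bar\kappa\le n^{3/2}\log^3n$.

(iii) For all $n\ge2$ and $\kappa\ge1$, $\ \mathbb P(\kappa_\star\le\kappa)\le(1-\kappa^{-1/2})^{(n-1)/2}$.

*Proof.* By Proposition 7(i) and Markov's inequality, whenever $\deg p\le n$ and $\mu(p)\ge1$, w.h.p.
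$$\|p/\chi\|\ge n^{5/4}\log^{-4}n.\tag{8}$$
By Lemma 8, w.h.p.
$$\|1/\chi\|\le n^{5/4}\log^{5/4}n,\qquad\langle|\chi|^2\rangle\le n\log^{5/4}n.\tag{9}$$

(i) The lower bound follows from Lemma 3(ii), (8) and Proposition 7(ii).

For the ring plant, $|v|^2\le n+4$ on $\mathbb T$. Put $\delta=\|1/\chi\|^{-2}/(n+4)$, and factor $|\chi|^2-\delta|v|^2=|g^\top v|^2$. Then $H=\delta I+gg^\top$ matches $\hat K$. Parseval's identity and the form of $v$ give $|g|^2\le3\langle|g^\top v|^2\rangle\le3\langle|\chi|^2\rangle$. Hence
$$\operatorname{cond}(H)\le1+3(n+4)\,\langle|\chi|^2\rangle\,\|1/\chi\|^2,$$
and (9) gives the claim.

(ii) The density and variance of $\alpha_n=\chi(0)$ show that w.h.p.
$$1/(n\log n)\le\alpha_n^2\le n^{-1}\log^{1/4}n.$$
For the lower bound, combine Lemma 3(iii) with (8) for $p=a$. For the ring plant, combine Lemma 3(iii) with $M\le2\|1/\chi\|$ and (9).

(iii) In Lemma 3(ii) we have $\|\chi/p\|\ge1$, since $\mu(\chi)=\mu(p)=1$. So $\kappa_\star\le\kappa$ implies $\|p/\chi\|\le\kappa^{1/2}$, and Lemma 6(i) applies. ∎

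**Example 2.** For any controllable single-input plant of order $100$, Theorem 10(iii) shows that less than a fraction $10^{-8}$ of the stabilizing gains can be matched with condition number at most $10$.

**Remark 1.** By (8), a uniformly drawn gain of high order is usually not a well-tuned one. The theorems measure how much of the set covered by the existence theorem of [1] admits a simpler or better-conditioned cost. For a particular design, Lemma 3 is the relevant statement.

**Remark 2.** The SDPs of [1] also bound the Riccati solution. Our lower bounds apply to their optimal values, whereas our upper bounds concern $H$ only. Theorem 9 does not cover finite-horizon schemes with freely chosen terminal or time-varying weights.

## VI. Consequences for MPC and Observers

### Condensed MPC

It is suggested in [1, Remark 2] that the matching cost could be chosen to improve the conditioning of the condensed quadratic program. For a single input, with the Riccati solution as terminal cost, no improvement is possible.

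Indeed, by (1), the MPC objective equals $\Gamma\sum_{k<N}(u_k+\hat Kx_k)^2$ plus a constant. Its Hessian in the inputs is therefore proportional to $T_N^\top T_N$, where $T_N$ is the lower triangular Toeplitz matrix of the impulse response of $\chi/a$. The condition number is thus the same for all matching costs.

As $N\to\infty$, the limits of the spectral norms of $T_N$ and $T_N^{-1}$ are at least $\|\chi/a\|$ and $\|a/\chi\|$, respectively. By Proposition 7 with $p=a/\mu(a)$, the limiting condition number, which may be infinite, is w.h.p. at least $n^{9/2-\varepsilon}$.

### Observers

Let $(A,C_y)$ be observable with a single output. As in [1], observer matching is controller matching for $(A^\top,C_y^\top)$. The matrix $H$ is then the joint covariance of process and measurement noise, and $S$ is their cross covariance.

By Theorem 9, at most a fraction $Cn^{-2}\log^7n$ of the stable observer gains are steady-state Kalman predictor gains for uncorrelated noises with positive-definite covariances. Theorem 10 bounds the condition number of $H$, and hence that of the weight $H^{-1}$ in the matched moving horizon estimator.

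## VII. Conclusions

For controllable single-input plants and uniformly drawn stabilizing gains, we have identified the limits of LQR controller matching. The cross term is necessary for all but a fraction $n^{-2+o(1)}$ of the gains. The condition number is typically at least $n^{9/2-o(1)}$, and changing coordinates cannot bring it below $n^{3/2-o(1)}$. The ring plant shows that none of these exponents can be improved. The subpolynomial factors remain undetermined, and plants with several inputs are not covered.
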